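# The Price of Sparse Transition Matrices for State Tracking in State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse transition matrices make the parallel scan of a state-space model (SSM) cheap, and a single sparse layer, the PD-SSM, emulates any finite-state automaton with one coordinate per automaton state. Dense layers, however, can be exponentially smaller than the automata they track. We determine what it costs to replace them. Anything that one dense layer of width $d$ tracks can be tracked by $O(d)$ PD layers of width $O(d^2)$, and both bounds are optimal: polynomial width requires depth $\Omega(d)$, and width $\Omega(d^2)$ is required at any depth. The depth bound already holds for tracking assignments between $d$ Boolean variables, where $k\le d/12$ PD layers need width $\exp(\Omega((d/k)\log 3k))$. No other sparsity pattern removes the gap. If the patterns of each layer, closed under multiplication, contain no full $(s+1)\times(s+1)$ submatrix, then $k$ layers need width $2^{\Omega(d/(ks))}$ on an explicit regular language that one dense layer of width $d$ recognizes. The lower bounds are unconditional and allow unlimited precision and arbitrary continuous maps between layers.

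## 1 Introduction

Selective SSMs (Gu and Dao, 2023) are trained with parallel scans, which multiply transition matrices. The scan is cheap when all these products remain sparse. Diagonal matrices have this property but track only a restricted class of finite-state automata (FSAs) (Merrill et al., 2024; Shakerinava et al., 2026). Dense matrices track every FSA, at cubic cost per product.

Terzić et al. (2025) proposed PD-SSM, whose transitions are a column one-hot matrix $P$ times a complex diagonal matrix $D$. Such matrices multiply in linear time. One layer of width $N$ emulates every $N$-state FSA, and under unique state encodings some FSAs need width $N-1$ even with dense matrices. Measured against the number of automaton states, sparsity therefore costs almost nothing.

That measure says little about many tracking problems. A program with $n$ Boolean variables has $2^n$ states, yet a dense layer follows its assignments in width $n$. To know whether a sparse parametrization can replace a dense one, the two must be compared on the same task:

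> *If one dense layer of width $d$ solves a state tracking task, how deep and how wide must a sparse network be to solve it?*

Our contributions are as follows:

- **PD layers are exponentially less succinct than dense layers at every fixed depth.** On variable assignment we prove a depth–width trade-off with a nearly matching construction. Polynomial width is possible exactly at linear depth (Theorem 1 and Proposition 1).
- **The same exponential gap holds for every multiplicatively closed sparse pattern.** This covers diagonal, block-diagonal, PD, transposed PD and block-PD transitions, and any mixture of them across heads and layers (Theorem 2).
- **Linear depth and quadratic width close the gap.** PD networks of this size simulate every dense layer, and neither bound can be improved beyond constants (Theorem 3 and Proposition 2).

| Replacing a dense layer of width $d$ by | Necessary in the worst case | Sufficient |
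|---|---|---|
| PD layers of polynomial width | depth $\Omega(d)$ | depth $O(d)$ |
| PD layers at any depth | width $\Omega(d^2)$ | width $O(d^2)$ |
| $O(1)$-sparse layers of polynomial width | depth $\Omega(d/\log d)$ | depth $O(d)$ |
| $k$ layers, each $s$-sparse | width $2^{\Omega(d/(ks))}$ | |

*Table 1: Summary of the results.*

## 2 Background

### 2.1 State-Space Models

A network of *depth* $k$ and *width* $N$ reads letters $u_t$ from a finite alphabet $\Sigma$. Layer $\ell$ has a complex state $x^\ell_t$ of dimension at most $N$, updated by

$$x_t^\ell=A^\ell(u_t,x_{t-1}^{<\ell})\,x_{t-1}^\ell+b^\ell(u_t,x_{t-1}^{<\ell}). \tag{1}$$

Here $x^{<\ell}$ collects the states of all lower layers. We put no limit on the size of the feed-forward networks that produce $A^\ell$ and $b^\ell$. A layer is *dense* if its matrices are unrestricted.

The usual architecture, in which a layer sees $x_t^{<\ell}$, is a special case of (1). Conversely, (1) converts to the usual form by doubling depth and width: after each layer, insert a PD layer that stores its current and previous states.

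Our lower bounds for PD layers allow any diagonal factor $D$. Our constructions use entries that are zero or roots of unity, just as the exact emulation of Terzić et al. (2025) uses the entry $1$.

### 2.2 Modeling Finite-State Automata with SSMs

Write $zw$ for the joint state of all layers after reading the word $w$ from state $z$. Let $z_0$ be the initial state and $Z$ the closure of $\{z_0w:w\in\Sigma^*\}$.

**Definition 1 (Computing a Function).** A network *computes* a function $F$ from $\Sigma^*$ to a finite set if $Z$ is bounded, all $A^\ell$ and $b^\ell$ are continuous on $Z$, and the sets $\{z_0w:F(w)=c\}$ for different $c$ are at positive distance from each other.

FSA emulation is the case where $F(w)$ is the automaton state reached on $w$. State encodings need not be unique, and the readout may be nonlinear. The margin may be arbitrarily small but must not depend on the input length. If $Z$ is finite, the definition allows arbitrary maps between layers and arbitrary readouts. Some condition of this kind is necessary, since otherwise one real number can store the entire input (Terzić et al., 2025, Proposition 4).

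### 2.3 Known Limitations of Sparse SSMs

Merrill et al. (2026) place PD networks in $\mathsf{NC}^1$ and show that diagonal-plus-low-rank networks solve $\mathsf{PNC}^1$-complete problems. This separation is conditional. It also says nothing about FSAs, since every regular language lies in $\mathsf{NC}^1$. Our separations concern regular languages and use no conjecture. Appendix C discusses further related work.

## 3 Sparse Parametrizations of Transition Matrices

### 3.1 Algebraic Structure

A *pattern* is a relation $R$ on $[N]=\{1,\dots,N\}$, and $R(J)$ denotes the set of successors of $J\subseteq[N]$. A matrix $A$ *obeys* $R$ if $A_{ij}\ne0$ implies $i\in R(\{j\})$. Patterns are composed in time order.

**Definition 2 (Sparse Layers).** Suppose that every transition matrix of a layer obeys some member of a monoid $\Pi$ of patterns. The layer is

- *$s$-sparse* if no $R\in\Pi$ contains a product $J\times J'$ with $|J|,|J'|>s$;
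- *$s$-column-sparse* if each point has at most $s$ successors under each $R\in\Pi$;
- *$s$-row-sparse* if each point has at most $s$ predecessors under each $R\in\Pi$.

Each of the last two conditions implies the first. PD layers are $1$-column-sparse and their transposes are $1$-row-sparse. Replacing entries by $s\times s$ blocks gives $s$-sparse layers, and any number of $s$-sparse heads together form an $s$-sparse layer. Closure under composition expresses that the whole scan stays sparse.

**Property 1 (Splitting of Sparse Layers).** *The coordinates of an $s$-sparse layer can be partitioned so that they form an $s$-row-sparse layer followed by an $s$-column-sparse layer.*

All proofs are in Appendix B.

### 3.2 Hiding Operations from a Sparse Layer

A column one-hot matrix can merge two coordinates but cannot duplicate one. A row one-hot matrix has the opposite restriction. In a deep network this does not yet give a lower bound, because an upper layer can duplicate anything stored below it.

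Our proofs therefore remove one layer at a time. Given a column-sparse layer, we spend $O(s\log N)$ variables as scratch space. For every assignment to the remaining variables, we then construct a program that performs it, in such a way that *all these programs act identically on the layer*. The layer can be held in a fixed state, and the next layer faces the same task on slightly fewer variables. A dual statement holds for row-sparse layers.

## 4 Results

### 4.1 Tracking Variable Assignments

The task $\mathrm{Copy}_n$ has Boolean variables $(\xi_1,\dots,\xi_n)$, initially $(1,0,\dots,0)$. Each letter is an assignment $\xi_i\leftarrow\xi_j$ or a swap of two variables. The output is the final value of $\xi_1$. One layer of width $n$ computes it with state $\xi$, using matrices of the form identity plus rank one.

**Theorem 1 (Depth–Width Trade-off for PD Networks).** *Let $1\le s\le n/8$. If a network of $k$ layers of width $N$, each $s$-column-sparse, computes $\mathrm{Copy}_n$, then*

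$$(N+1)^{2s}>(3k)^{\lfloor n/(6k)\rfloor-1}.$$

*In particular, PD networks of width $n^{O(1)}$ need depth $\Omega(n)$.*

**Proposition 1 (Matching Construction).** *For $1\le m\le n$, a PD network of depth $4\lceil n/m\rceil$ and width $(n+1)^{2m}$, with all state entries in $\{0,1\}$, computes $\mathrm{Copy}_n$.*

The optimal PD width is thus $2^{\Theta(n)}$ at constant depth, where one-hot emulation gives the upper bound. For fixed $\varepsilon>0$ and $n^\varepsilon\le k\le n/12$, it is $n^{\Theta(n/k)}$.

### 4.2 A Lower Bound for Every Sparse Parametrization

One row one-hot layer computes $\mathrm{Copy}_n$, which suggests mixing PD heads with their transposes. The next theorem shows that no such mixture closes the gap.

**Theorem 2 (No Sparse Pattern Replaces Dense Transitions).** *For all $k,m\ge1$ there is an explicit regular language over $6k+1$ letters with the following properties.*

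1. *One dense layer of width $d\le23km$ recognizes it, with no bias, states in $\{-1,0,1\}^d$, and a linear readout with values $\pm1$.*
2. *For every $s\ge1$, any network of $k$ layers of width $N$, each $s$-sparse, that recognizes it satisfies $(N+1)^s>2^m$.*

Take $m=\lfloor d/(23k)\rfloor$. If $s$-sparse networks of depth $k$ and width $N$ can replace every dense layer of width $d$, then

$$k\,s\,\log_2(N+1)>d/46.$$

The inequality is trivial when $d<23k$. Depth and block size enter it linearly, while width enters only logarithmically.

### 4.3 Simulating a Dense Layer

**Theorem 3 (Simulation by PD Networks).** *There is an absolute constant $c_0$ such that every function computed by one dense layer of width $d\ge1$ is computed by a PD network of depth $7(d+1)$ and width $c_0d^2$ with finitely many reachable states.*

Neither bound depends on the alphabet or on the number of automaton states. By Theorem 1, the depth is optimal up to a constant among simulations of polynomial width. The width is optimal as well.

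**Proposition 2 (Optimality of Quadratic Width).** *Let $d=(3^m-1)/2$ with $m\ge3$. There is a function computed by one dense layer of width $d$ for which every PD network, of any depth, needs width at least $2d(d+1)$.*

## 5 Conclusion

Sparse layers are universal for FSAs, but at bounded depth they can be exponentially larger than a dense layer solving the same task. This holds for every sparsity pattern that is preserved by the scan. For PD matrices, the price of replacing a dense layer of width $d$ is $\Theta(d)$ layers of width $\Theta(d^2)$.

**Limitations and Future Work.** The lower bounds concern correctness at all lengths in exact arithmetic. They do not model rounding or give a useful bound on the length at which a small network first fails. Theorem 3 bounds depth and state size only: its feed-forward maps and precision are independent of the input length but may be very large. For general sparse layers of polynomial width, a factor $\log d$ remains between our depth bounds. Diagonal-plus-low-rank layers fall outside Definition 2.

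## A Background

### A.1 Results Used

**(F1) Compact semigroups** (Hofmann and Mostert, 1966). In a compact topological semigroup, the closure of the powers of any element contains an idempotent. If such a semigroup $S$ maps continuously and homomorphically onto a finite group, then so does a compact subgroup of $S$, namely $eSe$ for an idempotent $e$ of the minimal ideal.

**(F2) Compact groups.** Let $G$ be a compact group of affine maps of a finite-dimensional complex affine space $V$. Its identity $e$ may be a proper projection. Then $G$ acts faithfully on $Ve$ and fixes a point there. About this point, the action is a direct sum of irreducible linear representations. Moreover, a compact subgroup of $\mathrm{GL}_d(\mathbb C)$ has a finite subgroup meeting every connected component (Borel and Serre, 1964). Each of its continuous finite quotients is therefore a quotient of a finite subgroup of $\mathrm{GL}_d(\mathbb C)$.

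**(F3) Subgroups of small index** (Dixon and Mortimer, 1996, Theorem 5.2B). Let $n>8$ and $1\le m\le n/4$. A subgroup of $\mathrm{Sym}_n$ of index less than $\binom nm$ contains the alternating group on $[n]\setminus\Delta$ for some $\Delta$ with $|\Delta|<m$.

**(F4) Finite linear groups** (Nikolov and Pyber, 2011, Theorem 4). There is an absolute constant $c_0$, which we take to be at least $2$, such that every finite subgroup of $\mathrm{GL}_d(\mathbb C)$ has a permutation representation of degree at most $c_0d^2$ with abelian kernel. This relies on the classification of finite simple groups and is used only in Theorem 3.

**(F5) Finite monoids** (Rhodes and Steinberg, 2009, Appendix A). Elements $a,b$ of a finite monoid $M$ are $\mathcal J$-equivalent if $MaM=MbM$. If $ab$ is $\mathcal J$-equivalent to $b$, then $Mab=Mb$. If $e,f$ are $\mathcal J$-equivalent idempotents, then $eMe\cong fMf$. A $\mathcal J$-class containing an idempotent has Rees coordinates $(i,g,\lambda)$, with $g$ in a subgroup $H$ of $M$. Whenever a product stays in the class,

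$$(i,g,\lambda)(i',g',\lambda')=(i,\,g\,p_{\lambda i'}\,g',\,\lambda')$$

for fixed elements $p_{\lambda i'}\in H$.

### A.2 Transformation Monoids

Let $T_n$ be the monoid of all maps $[n]\to[n]$, where $fg$ means first $f$, then $g$. Let $C_n$ be its opposite, where $fg=f\circ g$. Automaton transitions compose in $T_n$, whereas assignments $\xi\mapsto\xi\circ f$ compose in $C_n$. We write $M_n$ for either monoid.

The *rank* of a map is the size of its image. A *merge* is a map that moves exactly one point. Merges are idempotent. It is classical that the permutations and any one map of rank $n-1$ generate $M_n$.

Let $\theta:S\to M_n$ be a semigroup homomorphism. A subsemigroup $U$ of $S$ has *degree $r$* if every map in $\theta(U)$ sends $[r]$ into $[r]$, and every map of $[r]$ occurs as a restriction.

**Lemma 1.** *Let $r\ge2$. Suppose all maps in $\theta(U)$ preserve $[r]$, and their restrictions include every merge of $[r]$. Then the elements of $U$ whose maps preserve $[r-1]$ form a subsemigroup of degree $r-1$.*

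*Proof.* The restrictions to $[r-1]$ include every merge, and the identity arises from $r\mapsto1$. Applying $i\mapsto r$, then $j\mapsto i$, then $r\mapsto j$ gives the transposition $(i\ j)$ on $[r-1]$. These maps generate $M_{r-1}$. ∎

### A.3 Limits of Words

Fix a network satisfying Definition 1. Words act continuously on the compact set $Z$. Let $E$ be the closure of these maps in $Z^Z$ under pointwise convergence (Ellis, 1969). It is compact.

The product $vw$ is continuous in $w$ for every fixed $v\in E$. It is continuous in $v$ whenever $w$ is a word. Hence $\overline X\,\overline Y\subseteq\overline{XY}$ for sets of words $X,Y$, and $E$ is a monoid.

Likewise, if $\theta$ is a homomorphism from a semigroup of words to a finite monoid $M$, the closure of $\{(w,\theta(w))\}$ is a subsemigroup of $E\times M$. We let its elements act on $Z$ through the first coordinate and write $\theta$ for the second. An element $v$ is a limit of words $w$ with $\theta(w)=\theta(v)$.

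Elements of $E$ act on the projection of $Z$ to any initial set of layers. Fix a state $y$ in the projection to the layers below $\ell$. Let $Z_y$ be the compact set of states of layer $\ell$ that occur with $y$ in $Z$. Let $V$ be its affine hull and $V_0\subseteq\mathbb C^N$ the direction space of $V$. An affine map defined on $V$ *obeys* a pattern $R$ if its linear part sends $V_0\cap\mathbb C^J$ into $\mathbb C^{R(J)}$ for every $J$.

**Lemma 2.** *If $v\in E$ fixes $y$, it acts on $Z_y$ by an affine map $\alpha(v):V\to V$ that obeys some member of the layer's pattern monoid $\Pi$. The map $\alpha$ is a continuous homomorphism on the stabilizer of $y$.*

*Proof.* Take a net of words converging to $v$. Started from $y$, each word acts on layer $\ell$ by an affine map obeying a member of $\Pi$. Since $\Pi$ is finite, we may pass to a subnet on which this member is constant. The affine maps converge pointwise on $Z_y$, hence on $V$, and the limit obeys the same pattern. It maps $Z_y$ into itself because $v$ fixes $y$. An affine map on $V$ depends continuously on its values at an affine basis chosen in $Z_y$, which gives the last assertion. ∎

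## B Proofs

### B.1 Proof of Property 1

Call a coordinate $j$ *narrow* if $|R(\{j\})|\le s$ for all $R\in\Pi$, and *wide* otherwise. Successors of a narrow coordinate are narrow, because $i\in R(\{j\})$ implies $R'(\{i\})\subseteq(RR')(\{j\})$.

Let $j$ be wide, with $|R'(\{j\})|>s$. For any $R\in\Pi$, the pattern $RR'$ relates every $R$-predecessor of $j$ to all of $R'(\{j\})$. So $j$ has at most $s$ predecessors under $R$.

No narrow coordinate feeds a wide one. Restricting $\Pi$ to either kind of coordinate is therefore a homomorphism, and the wide coordinates form an $s$-row-sparse layer. The narrow coordinates form an $s$-column-sparse layer above it, whose bias absorbs the contribution of the wide coordinates. This leaves $Z$ and the continuity conditions unchanged. ∎

### B.2 Hiding Operations from an Automaton

The next lemma turns one operation that an automaton cannot detect into a full transformation monoid of such operations.

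**Lemma 3.** *Let $r\ge2$, let $\theta:S\to M_{r+1}$ be onto, and let $S$ act on the right on a finite set $\Omega$. Fix a permutation $\tau\ne1$ in $M_{r+1}$. Suppose that for every pair $\omega\in\Omega^2$ there are $v,v'\in S$ with*

$$\omega v=\omega v',\qquad\theta(v)=1,\qquad\theta(v')=\tau.$$

*Then $S$ has a subsemigroup of degree $r-1$ whose elements all act identically on $\Omega$.*

*Proof.* List $\Omega^2$ as $\omega_1,\dots,\omega_q$. Successively choose $v_i,v_i'$ for the pair $\omega_iv_1\cdots v_{i-1}$. Put $w=v_1\cdots v_q$, and obtain $w_{\omega_i}$ from $w$ by replacing $v_i$ with $v_i'$. For every pair $\omega$,

$$\omega w=\omega w_\omega,\qquad\theta(w)=1,\qquad\theta(w_\omega)=\tau. \tag{2}$$

There are $f,f'\in M_{r+1}$ such that $f\tau f'$ is the identity on $[r]$, while $ff'$ maps $[r]$ into itself with rank $r-1$. In $T_{r+1}$, let $f$ map $[r]$ bijectively onto the complement $X$ of a point moved by $\tau$. Let $f'$ invert $f\tau$ on $X\tau$. Let it send the single point of $X\setminus X\tau$ to the same value as some point of $X\cap X\tau$. In $C_{r+1}$, exchange $f$ and $f'$. Choose preimages $a,a'\in S$ of $f,f'$.

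Let $\rho$ be the minimum of $|\Omega v|$ over all $v$ for which $\theta(v)$ has rank at least $r$. Multiplying a minimizer on both sides and taking a power, we obtain a minimizer $e$ that acts idempotently on $\Omega$ and for which $\theta(e)$ is the identity on $[r]$. Put $I=\Omega e$ and

$$U=\{v\in eSe:\ \theta(v)\text{ preserves }[r]\text{ and }v\text{ permutes }I\}.$$

This is a subsemigroup. By minimality of $\rho$, it realizes every permutation of $[r]$.

We claim that $c=eawa'e$ lies in $U$. Otherwise $c$ identifies two distinct points $p,p'\in I$. Apply (2) to $\omega=(pa,p'a)$. Then $c'=eaw_\omega a'e$ also identifies $p$ and $p'$, so $|\Omega c'|<\rho$. But $\theta(c')$ is the identity on $[r]$, a contradiction.

Since $\theta(c)$ has rank $r-1$ on $[r]$, the semigroup $U$ has degree $r$. Every element of $U$ has a power that acts on $\Omega$ as $e$ does. Merges are idempotent, so the subsemigroup of elements of $U$ acting as $e$ still realizes every merge of $[r]$. Apply Lemma 1. ∎

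**Lemma 4.** *Let $n>8$ and $1\le m\le n/4$. Let $\theta:S\to C_n$ be onto, and let $S$ act on the right on a set $\Omega$ with $|\Omega|^2<\binom nm$. Then $S$ has a subsemigroup of degree $n-3m-2$ whose elements all act identically on $\Omega$.*

*Proof.* Put $p=n-3m\ge3$. Choose $g:[n]\to[p]$ that fixes $[p]$ pointwise and sends $m$ further points to each of $1,2,3$. As an assignment, $g$ makes $m$ extra copies of each of the first three variables. Choose $a\in S$ with $\theta(a)=g$, and let $S^\circ=\theta^{-1}(\mathrm{Sym}_n)$.

Fix $\omega\in\Omega^2$. Let $O$ be a minimal nonempty $S^\circ$-invariant subset of $\omega aS^\circ$. Choose $t\in S^\circ$ with $\eta=\omega at\in O$. Appending a preimage of $\theta(t)^{-1}$, we may assume $\theta(t)=1$.

Any point of $O$ can be moved to any point of $O$ by $S^\circ$. Hence

$$H=\{\theta(v):v\in S^\circ,\ \eta v=\eta\}$$

is a nonempty subsemigroup of $\mathrm{Sym}_n$, and so a subgroup. For each $\zeta\in O$, choose $c_\zeta\in S^\circ$ with $\zeta c_\zeta=\eta$. Then $\theta(v)\in H\theta(c_{\eta v})^{-1}$ for all $v\in S^\circ$. The index of $H$ is therefore at most $|O|<\binom nm$.

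By (F3), $H$ contains all $3$-cycles outside a set of fewer than $m$ points. It thus contains a cycle $\sigma=(i_1\ i_2\ i_3)$ with $g(i_j)=j$. Choose $c\in S^\circ$ with $\theta(c)=\sigma$ and $\eta c=\eta$. Let $h$ send $j$ to $i_j$ for $j\le3$ and fix all other points, and choose $a'$ with $\theta(a')=h$.

The elements $ata'$ and $atca'$ have the same effect on $\omega$. On $[p]$, their maps $g\circ h$ and $g\circ\sigma\circ h$ restrict to the identity and to $(1\ 2\ 3)$. Apply Lemma 3, with $r+1=p$, to the subsemigroup of elements whose maps preserve $[p]$. ∎

### B.3 Eliminating a Layer

Lemma 4 controls the pattern of a layer. We next control its weights and bias.

**Lemma 5 (Layer Elimination).** *Consider a layer of width at most $N$ and a state $y$ of the layers below it. Suppose that either the layer is $s$-column-sparse and $M_n=C_n$, or it is $s$-row-sparse and $M_n=T_n$. Let $S\subseteq E\times M_n$ be a closed subsemigroup of degree $r$ that fixes $y$. Assume*

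$$1\le m\le r/4,\qquad r\ge3m+4s+3,\qquad(N+1)^{2s}<\binom rm.$$

*Then $S$ has a closed subsemigroup of degree $r-3m-3$ whose elements all act on $Z_y$ by the same idempotent map.*

*Proof.* **Step 1: fixing the pattern.** By Lemma 2, we can assign to each element of $S$ a pattern in $\Pi$ that it obeys. Extend this assignment, and the restriction of $\theta$ to $[r]$, to the free semigroup on the set $S$. A product obeys the product of the assigned patterns.

In the column-sparse case, $\Pi$ acts on the right on

$$\Omega=\{R(\{j\}):R\in\Pi,\ j\in[N]\}.$$

This set has at most $(N+1)^s$ elements. It contains the singletons, so the action is faithful. In the row-sparse case, use predecessor sets instead. This gives a right action of the opposite free semigroup, which maps onto $C_r$.

In both cases, Lemma 4 gives a subsemigroup of degree $q=r-3m-2\ge4s+1$ with a single pattern $R$. Necessarily $R^2=R$. The elements of $S$ that obey $R$ and whose maps preserve $[q]$ therefore form a closed subsemigroup $S_1$ of degree $q$. Its image

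$$K=\{(\alpha(v),\theta(v)|_{[q]}):v\in S_1\}$$

is a compact topological semigroup.

The relation $R$ is transitive, so its strongly connected components have at most $s$ points. Order them with successors first. Intersecting the resulting coordinate subspaces with $V_0$ gives a flag invariant under the linear parts of $K$, with quotients of dimension at most $s$.

**Step 2: hiding even permutations.** By (F1), $K$ contains a compact group $G$ mapping onto $\mathrm{Sym}_q$. By (F2), its action is a direct sum of irreducible representations. By the flag and the Jordan–Hölder theorem, each has dimension at most $s$. Let $G_1,G_2,\dots$ be their kernels in $G$.

No $\theta(G_i)$ is trivial. Otherwise (F2) would make $\mathrm{Sym}_q$ a quotient of a finite subgroup of $\mathrm{GL}_s(\mathbb C)$. Since $\mathrm{Sym}_q$ contains $(\mathbb Z/2)^{2s}$, a Sylow $2$-subgroup of its preimage would map onto $(\mathbb Z/2)^{2s}$. But a finite $2$-subgroup of $\mathrm{GL}_s(\mathbb C)$ is monomial in some basis. Its diagonal subgroup needs at most $s$ generators, and its permutation quotient has order at most $2^{s-1}$. The whole group thus needs at most $2s-1$ generators, a contradiction.

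As $q\ge5$, each normal subgroup $\theta(G_i)$ contains $\mathrm{Alt}_q$. The intersection of two normal subgroups contains their commutator, and $\mathrm{Alt}_q$ is perfect. By induction, $G_*=\bigcap_iG_i$ satisfies $\theta(G_*)\supseteq\mathrm{Alt}_q$. All elements of $G_*$ have the same affine coordinate.

**Step 3: hiding merges.** Take $c\in K$ whose second coordinate is a merge. All elements of $G_*cG_*$ have the same affine coordinate $\beta$. Since $\mathrm{Alt}_q$ is $2$-transitive, $(\beta,f)\in K$ for every merge $f$ of $[q]$.

Let $\beta_*$ be an idempotent in the closure of the powers of $\beta$. Since $f$ is idempotent and $K$ is closed, $(\beta_*,f)\in K$ for every merge $f$. Apply Lemma 1 to the closed subsemigroup $\{v\in S_1:\alpha(v)=\beta_*\}$. ∎

### B.4 Proof of Theorem 1

Let $m=\lfloor n/(6k)\rfloor-1$. The bound is trivial if $m\le0$, so assume $m\ge1$ and suppose $(N+1)^{2s}\le(3k)^m$.

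A word $w$ acts on the variables by $\xi\mapsto\xi\circ\theta(w)$, where $\theta$ is a homomorphism onto $C_n$. The output is $1$ exactly when $\theta(w)$ fixes $1$. Let $S_0$ be the closure of $\{(w,\theta(w))\}$, and put $r_\ell=n-\ell(3m+3)$. Then $r_k\ge n/2$.

We construct closed subsemigroups $S_0\supseteq\dots\supseteq S_k$ and states $z_\ell\in Z$ such that $S_\ell$ has degree $r_\ell$ and fixes the first $\ell$ layers of $z_\ell$. For $\ell\le k$,

$$r_{\ell-1}\ge n/2+3m+3\ge\max(4m,\ 3m+4s+3)$$

and

$$\binom{r_{\ell-1}}m>\Big(\frac n{2m}\Big)^m\ge(3k)^m.$$

So Lemma 5, applied to layer $\ell$ and $S_{\ell-1}$, yields $S_\ell$. Choose $e_\ell\in S_\ell$ whose map is the identity on $[r_\ell]$, and put $z_\ell=z_{\ell-1}e_\ell$. All elements of $S_\ell$ act on layer $\ell$ by the same idempotent as $e_\ell$. They therefore fix this layer of $z_\ell$, as well as the lower layers.

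Let $e=e_1\cdots e_k$, and choose $v\in S_k$ whose map exchanges $1$ and $2$. Then $z_0e=z_0ev$. But $e$ is a limit of words with output $1$, and $ev$ is a limit of words with output $0$. This contradicts Definition 1.

Finally, let $s=1$ and $N+1\le n^c$. The bound gives $(n/(6k)-2)\log(3k)<2c\log n$. For large $n$ this forces $k>\sqrt n$, and then $k>n/(24c+12)$. ∎

### B.5 Proof of Theorem 2

**The language.** Put $n=8m+4$ and $\tau=(1\ 2)$. We define functions $F_0,\dots,F_{2k}$ with values $\pm1$, each of which uses the previous one to control a transposition.

Let $\Sigma_0$ consist of one letter, and put $F_0(w)=(-1)^{|w|}$. For $j\ge1$, let $M^{(j)}$ be $T_n$ if $j$ is odd and $C_n$ if $j$ is even. Let $\Sigma_j$ consist of three new letters, standing for the generators $\tau$, $(1\ 2\ \cdots\ n)$ and one merge of $M^{(j)}$.

A word over $\Sigma_0\cup\dots\cup\Sigma_j$ factors uniquely as $w=w_0u_1w_1\cdots u_pw_p$, where $u_i\in\Sigma_j$ and the $w_i$ use lower alphabets only. Put

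$$\theta_j(w)=\tau_0u_1\tau_1\cdots u_p\tau_p\in M^{(j)},\qquad\tau_i=\begin{cases}1&\text{if }F_{j-1}(w_i)=1,\\ \tau&\text{if }F_{j-1}(w_i)=-1.\end{cases}$$

Let $F_j(w)=1$ if $\theta_j(w)$ fixes $1$, and $F_j(w)=-1$ otherwise. Every $F_j$ equals $1$ on the empty word, so $\theta_j$ is multiplicative on words ending in a letter of $\Sigma_j$. The language is $F_{2k}^{-1}(1)$.

**The dense layer.** We show by induction that $F_j$ is the linear readout $\varphi_j$ of a bias-free layer of width $1+j(n-1)$, with initial state $\iota_j$ and all state entries in $\{-1,0,1\}$. For $j=0$, multiply a scalar by $-1$ at each step.

For the induction step, let $M^{(j)}$ act on $\mathbb R^n$ as follows.

- For $T_n$, let $f$ send the $i$-th basis vector to the $f(i)$-th. Start at $(1,0,\dots,0)$ and read $x_1-x_2-\dots-x_n$.
- For $C_n$, let $f$ send $x$ to $x\circ f$. Start at $(1,-1,\dots,-1)$ and read $x_1$.

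In both cases the readout is $1$ if the product fixes $1$, and $-1$ otherwise. Replace the coordinates $x_1,x_2$ by $c(x_1+x_2)$ and $\lambda=c(x_1-x_2)$, where $c=1$ for $T_n$ and $c=1/2$ for $C_n$. A vector is now a pair $(x',\lambda)\in\mathbb R^{n-1}\times\mathbb R$. Reachable entries lie in $\{-1,0,1\}$, and $\tau$ only negates $\lambda$. Define the linear maps

$$\mathrm{enc}(x',\lambda)=(x',\lambda\iota_{j-1}),\qquad\mathrm{dec}(x',\eta)=(x',\varphi_{j-1}(\eta)).$$

The new layer has state $(x',\eta)$. Lower letters fix $x'$ and act on $\eta$ by their previous matrices. A letter $u\in\Sigma_j$ acts by $\mathrm{enc}\circ u\circ\mathrm{dec}$. We apply enc to the start vector and dec before the readout.

A lower word $w_i$ between enc and dec multiplies $\lambda$ by $F_{j-1}(w_i)$, so it acts as $\tau_i$. The entries of $\eta$ stay in $\{-1,0,1\}$ by induction. The final width is $1+2k(8m+3)\le23km$. The layer has finitely many states, so the language is regular.

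**The lower bound.** Suppose a network with $(N+1)^s\le2^m$ computes $F_{2k}$. Then $s\le m$. By Property 1, we may regard it as having $2k$ layers, which are $s$-row-sparse for odd $j$ and $s$-column-sparse for even $j$. We prove the following by induction, with states always taken in projections of $Z$.

> $(\mathrm H_j)$ For every state $y$ of the first $j$ layers, there are $v^\pm\in\overline{F_j^{-1}(\pm1)}$ with $yv^+=yv^-$.

$(\mathrm H_0)$ is trivial, and $(\mathrm H_{2k})$ at $z_0$ contradicts Definition 1. Assume $(\mathrm H_{j-1})$. Let $S$ be the closure of the pairs $(w,\theta_j(w))$ over words ending in $\Sigma_j$.

Call $X\subseteq M^{(j)}$ *hidden* if, for every state $y$ of the first $j-1$ layers, there is a state $y'$ such that

$$\text{each }f\in X\text{ equals }\theta(v)\text{ for some }v\in S\text{ with }yv=y'. \tag{3}$$

Singletons are hidden, as are subsets and products of hidden sets. Appending the letter $\tau\in\Sigma_j$ to the elements $v^\pm$ of $(\mathrm H_{j-1})$ shows that $\{1,\tau\}$ is hidden. Hence so are its conjugates, and so is $\mathrm{Sym}_n$, which is a product of such conjugates.

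The set of merges lies in $\mathrm{Sym}_n\,f\,\mathrm{Sym}_n$ for any one merge $f$, so it is hidden. Let $X$ be the semigroup it generates. Since merges are idempotent, $X$ is a power of the set of merges. Thus $X$ is hidden and $XX=X$.

For this $X$, let $\Gamma(y)$ be the set of all $y'$ satisfying (3). It is nonempty. It is also compact, being the intersection over $f\in X$ of the compact sets $y\,\theta^{-1}(f)$. Since $XX=X$, the relation $y'\in\Gamma(y)$ implies $\Gamma(y')\subseteq\Gamma(y)$.

Now fix a state $(y,x)$ of the first $j$ layers. By compactness and Zorn's lemma, there is a minimal nonempty closed set $Y\subseteq\Gamma(y)$ with $\Gamma(y')\subseteq Y$ for all $y'\in Y$. Take $y_*\in Y$. Minimality gives $\Gamma(y_*)=Y$, so $y_*\in\Gamma(y_*)$.

The stabilizer of $y_*$ in $S$ therefore realizes every merge. By Lemma 1 it contains a closed subsemigroup of degree $r=8m+3$. Lemma 5 applies to layer $j$, since

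$$r\ge3m+4s+3,\qquad\binom rm>4^m\ge(N+1)^{2s}.$$

It gives a subsemigroup of degree $5m$ that fixes $y_*$ and acts on $Z_{y_*}$ by a single map. In it, choose $v$ whose map fixes $1$ and $2$, and $v'$ whose map exchanges them.

Since $y_*\in\Gamma(y)$, there is $a\in S$ with $ya=y_*$ whose map is the merge $n\mapsto1$. Then $av$ and $av'$ send $(y,x)$ to the same state. The map of $av$ fixes $1$, and that of $av'$ does not. This proves $(\mathrm H_j)$. ∎

### B.6 Proof of Proposition 1

Both constructions use the following scheme. A *stream* over a finite monoid supplies, at each time, either an element or a blank. The entry must be a function of the input letter and the previous states of the layers built so far.

A *stage* cuts the nonblank entries into consecutive blocks. It stores enough information to determine the product of the open block. When a block closes, the stage emits its product into a new stream. At all times, the product of the old stream equals that of the new stream times that of the open block. If the last stage never emits, the stored information determines the product of the original stream.

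A PD layer can keep or overwrite a register, using the diagonal entry $1$ or $0$ and the bias. It can also run any automaton in one-hot form. All our registers take finitely many values, so the conditions of Definition 1 hold automatically.

For $\mathrm{Copy}_n$, consider a stream in $C_n$ whose entries have rank at most $r$. For each possible entry, fix a factorization $f=\iota\circ\pi$ through $[r]$. A block then has product

$$f_1\circ\dots\circ f_p=\iota_1\circ h\circ\pi_p,\qquad h=(\pi_1\circ\iota_2)\circ\dots\circ(\pi_{p-1}\circ\iota_p)\in C_r,$$

with $h$ the identity when $p=1$. Close the block as soon as $h$ has rank at most $r-m$. The stage uses four layers.

1. The first stores the latest entry in $n^2$ bits. Together with a new entry, this determines the next factor of $h$.
2. The second stores, in one-hot form, either "empty" or the partition of $[r]$ into fibres of $h$. The partition is updated by pulling it back along the next factor, and this update decides whether the block closes. Partitions with more than $r-m$ classes are generated by at most $m-1$ pairs, so there are at most $r^{2m}$ of them.
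3. The third stores the first entry of the open block.
4. The fourth runs one automaton for each $i\in[r]$, storing $h^{-1}(i)$. While the block is open, this set has at most $m$ points. It is updated by taking preimages and is reset when a block starts. The width is at most $r(r+1)^m$.

All widths are at most $(n+1)^{2m}$, and emitted entries have rank at most $r-m$. Starting from $r=n$, stage number $\lceil n/m\rceil$ never emits. ∎

### B.7 Proof of Theorem 3

**The monoid.** For a single layer, $E$ is a compact monoid of affine maps on the affine hull $V$ of $Z$, and $\dim V\le d$. The readout extends to a map $\psi$ on $Z$ whose level sets are at positive distance.

Put $v\equiv v'$ if $\psi(zvw)=\psi(zv'w)$ for all $z\in Z$ and $w\in E$. This is a congruence. Its classes are open, because the maps in $E$ are uniformly Lipschitz, as in Rabin (1963). The quotient $M$ is therefore finite, the quotient map $\theta$ is continuous, and $\theta(w)$ determines $F(w)$. It suffices to track products in $M$.

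Order idempotents by $f\le e$ if $f=efe$. The *height* of $e$ is the largest $h$ for which there is a chain $e=f_0>\dots>f_h$.

*Heights are at most $d$.* Given such a chain, use (F1) to choose an idempotent $e_0\in\theta^{-1}(f_0)$, and then idempotents $e_{i+1}\in e_iEe_i\cap\theta^{-1}(f_{i+1})$. These are affine projections with strictly decreasing images, so $h\le d$.

*Two PD layers of width $c_0d^2$ track products in any subgroup $H$ of $M$.* By (F1) and (F2), $H$ is a quotient of a finite group $G\le\mathrm{GL}_d(\mathbb C)$. Lift each input to $G$. By (F4), $G$ has an abelian normal subgroup $B$ such that $G/B$ acts faithfully on at most $c_0d^2$ points.

The first layer tracks the current coset $\gamma\in G/B$ by permuting a vector with distinct entries. Fix coset representatives $t_\gamma$ and write the running product as $b\,t_\gamma$ with $b\in B$. An input $g$ multiplies $b$ by $t_\gamma\,g\,t_{\gamma g}^{-1}\in B$. The second layer tracks $b$ by diagonal matrices, since $B$ is diagonalizable in dimension $d$. Both layers can be reset through the bias.

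**A chain of ideals.** If an idempotent $f$ equals $aeb$ for an idempotent $e$, then $ebfae\le e$ is an idempotent $\mathcal J$-equivalent to $f$. By (F5), the height of $f$ is at most that of $e$, with equality only if $e$ and $f$ are $\mathcal J$-equivalent.

Let $I_j$ be the ideal generated by the idempotents of height at most $j$, so that $I_d=M$. Let $J_j$ be the union of the $\mathcal J$-classes of idempotents of height exactly $j$. By the preceding paragraph, if $a\in I_j$ and $MaM$ contains an element of $J_j$, then $a$ is $\mathcal J$-equivalent to that element. Hence $I_j'=I_j\setminus J_j$ is an ideal or is empty, and its idempotents lie in $I_{j-1}$. In particular, $I_0'$ contains no idempotent and is empty.

**From $I_j$ to $I_j'$ in five layers.** Close a block as soon as its product lies in $I_j'$. While a nonempty block is open, its product $p$ and all its entries lie in one $\mathcal J$-class of $J_j$. If $a$ is its last entry, then $Mp=Ma$ by (F5). For a new entry $a'$, it follows that $pa'\in J_j$ exactly when $aa'\in J_j$.

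Thus closure is decided by the previous entry, the new entry, and whether the block is empty. The first layer stores the latest entry in one register. The second runs a two-state automaton recording whether the block is empty. The third stores the first entry of the block.

The first and last entries determine the outer Rees coordinates of $p$. The middle coordinate is a running product in a subgroup of $M$, whose increments depend on two consecutive entries. Two further layers track it and are reset at the start of each block. Different $\mathcal J$-classes share the same registers.

**From $I_j'$ to $I_{j-1}$ in two layers.** Close each block after $|M|+1$ entries. Two of its prefix products coincide, so some prefix product $p$ satisfies $p=pc$ with $c\in I_j'$. Then $p=pe$ for the idempotent power $e$ of $c$. As $e\in I_{j-1}$, the product of the block lies in $I_{j-1}$.

One layer counts entries modulo $|M|+1$ using a root of unity. A second stores the entries of the open block as the digits of one integer, adding each at the position given by the counter. It is cleared when the block closes.

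Apply these stages for $j=d,d-1,\dots$, stopping at $I_0'=\emptyset$. The last stage never emits, and the depth is at most $7(d+1)$. ∎

### B.8 Proof of Proposition 2

The group $\mathrm{Sp}_{2m}(3)$ has a Weil representation of degree $d=(3^m-1)/2$ with central kernel (Gérardin, 1977). For $m\ge3$, every proper subgroup of the nonabelian simple group $Q=\mathrm{PSp}_{2m}(3)$ has index at least $(3^{2m}-1)/2=2d(d+1)$ (Kleidman and Liebeck, 1990, Table 5.2.A).

Let $F$ send a word over $\mathrm{Sp}_{2m}(3)$ to its product in $Q$. The Weil representation, applied to a generic vector, computes $F$ in one dense layer.

Suppose a PD network of width $N<2d(d+1)$ computes $F$. Let $S\subseteq E\times Q$ be a closed subsemigroup that maps onto $Q$ and fixes a state $y$ of the layers below some layer. We show that this layer can be eliminated while retaining all of $Q$.

Assign patterns as in Step 1 of Lemma 5. They can be taken in $T_N$. By (F1), the joint image in $T_N\times Q$ contains a group mapping onto $Q$. Let $(R,1)$ be its identity. This group permutes the image of $R$. Stabilize the points of that image one at a time. Each step has index at most $N$, so the image in $Q$ remains all of $Q$. The resulting subgroup has the single pattern $R$.

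Hence the elements of $S$ obeying $R$ form a closed subsemigroup mapping onto $Q$. As in Lemma 5, its image under $(\alpha,\theta)$ contains a compact group mapping onto $Q$ whose action is a sum of one-dimensional representations. The commutator subgroup of this group acts by a single idempotent and still maps onto $Q$. The elements of $S$ acting by that idempotent form the required closed subsemigroup.

Repeat for all layers, moving the state at each step by an element with product $1$, as in Appendix B.4. We obtain a state in $Z$ that is a limit of reachable states for every output in $Q$. This contradicts Definition 1. ∎

## C Related Work

**Expressivity of SSMs.** Terzić et al. (2025) introduced PD-SSM and proved the single-layer bounds from which this work starts. Merrill et al. (2026) give the closest separation between PD and richer transitions (Section 2.3). Shakerinava et al. (2026) characterize the groups tracked by diagonal networks of a given depth. The *Orbit* preprint (arXiv:2612.47027) studies groups and block-triangular layers under boundedness and continuity assumptions like those of Definition 1. The proof of Proposition 2 follows the same line as these group obstructions.

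By the group construction in Appendix B.7, the groups tracked by a dense layer cost PD networks only two layers of quadratic width. The exponential gaps in Theorems 1 and 2 therefore depend on non-invertible transitions.

Zubić et al. (2026) prove depth hierarchies by communication complexity. Their bounds depend on precision and apply equally to dense layers, so they do not separate transition structures. Petty et al. (2026) use variable assignment to organize a hierarchy of state tracking tasks.

**Automata and registers.** A PD update uses each old coordinate at most once, so it is copyless in the sense of Alur et al. (2013). Mazowiecki and Riveros (2015) show that copyless cost register automata are not closed under reversal. The exponential cost of reversing a single deterministic automaton is classical (Leiss, 1981). Theorem 1 shows how much of this cost survives cascading and the addition of real-valued registers. The exponential bounds surveyed by Maler (2010) concern cascades of permutation-reset automata, whereas a PD layer may run any automaton that fits in its width.

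**Semigroup methods.** Removing cascade factors by passing to stabilizers and idempotent-generated subsemigroups goes back to Rhodes and Tilson (1971). Lemmas 3 and 4 add a quantitative step for arbitrary automata, with a loss only logarithmic in their size. The commutator step in Lemma 5 is the device familiar from Barrington (1989). The construction for Theorem 3 is a decomposition in the style of Krohn and Rhodes (1965), organized along ideals as in Tilson (1976). Its height parameter is essentially the regular $\mathcal D$-length of Jecker (2021), and its width bound rests on Nikolov and Pyber (2011).
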